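# A SHORT DERIVATION OF THE INTRINSIC PRIOR FOR SEQUENTIAL TRAINING SAMPLES

Claude

*Autonomous unpublished manuscript*

Berger and Pericchi (2004) introduced sequential minimal training samples to repair the intrinsic Bayes factor for censored data. For exponential lifetimes with a fixed censoring time, they showed by summing a series that the resulting intrinsic prior is proper and equal to the prior for uncensored data. Here this is proved by relabelling the sample space: the sequential training sample is a single uncensored observation. The same proof covers unequal, random and unknown censoring times, and shows that their approximate prior for two populations is exact.

Their general propriety lemma is also proved in full, but no simplification is claimed for it. Its proof is one application of Fubini's theorem, and the lemma is shown to imply that theorem in turn.

*Key words and phrases.* Intrinsic priors, training samples, censored data, total time on test.

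## 1. Introduction.

An improper prior can be used in model selection once part of the data, a training sample, has turned it into a proper posterior. Averaging over training samples leads to the *intrinsic Bayes factor* of Berger and Pericchi (1996), which is assessed through an associated *intrinsic prior*. With censored data and training samples of minimal size, this prior can be improper. The remedy of Berger and Pericchi (2004), hereafter BP, is to draw observations one at a time and keep them all, until the posterior becomes proper.

BP call none of their results a theorem. Their case for the remedy rests on two statements.

- *The censoring result* [their Example 10 and equation (12)]. For right-censored exponential data, sequential training samples give the intrinsic prior $\theta_0/(\theta+\theta_0)^2$. This prior is proper, has median $\theta_0$, and is the one obtained without censoring.
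- *The propriety lemma* (their Lemma 1). If the space of training samples has probability one and the null model is simple, the intrinsic prior integrates to one.

The purpose of this paper is to give a simpler proof of the censoring result, in a stronger form (Theorem 1). One change of variable replaces the series calculation, and the propriety lemma is not used. For the propriety lemma itself I have not found a proof simpler than the published one, and Proposition 1 explains why there is little room for one.

The rest of this section fixes notation and proves the propriety lemma. Section 2 defines sequential training samples, and Section 3 contains the new proof and its consequences. The Appendix contains Proposition 1 and a short proof of BP's only other numbered result, their Lemma 2.

The idea behind Section 3, that total time on test up to a failure is exponential, is classical in life testing [see Epstein and Sobel (1953) and Barlow and Proschan (1969)]. What is added here is its use for intrinsic priors, which I have not seen elsewhere. BP attribute the prior for uncensored data to Pericchi, Fiteni and Presa (1993). Later work on objective model selection under censoring includes Cabras, Castellanos and Perra (2014, 2015) and Castellanos, García-Donato and Cabras (2021).

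### 1.1. *Notation.*

Let $M_0$ be nested in $M_1$. Under $M_i$, a training sample $\mathbf x$ has a jointly measurable density $f_i(\mathbf x|\theta_i)$, and $\theta_i$ has a possibly improper prior $\pi_i^{\mathrm N}$. The symbols $d\mathbf x$ and $d\theta_i$ denote $\sigma$-finite measures. A simple null model carries a unit point mass as its prior. Write

$$
m_i^{\mathrm N}(\mathbf x)=\int f_i(\mathbf x|\theta_i)\,\pi_i^{\mathrm N}(\theta_i)\,d\theta_i,
\qquad
B_{01}^{\mathrm N}(\mathbf x)=\frac{m_0^{\mathrm N}(\mathbf x)}{m_1^{\mathrm N}(\mathbf x)}.
$$

The sample $\mathbf x$ is *proper* if both marginals are positive and finite. In that case $\pi_1^{\mathrm N}(\theta_1|\mathbf x)=f_1(\mathbf x|\theta_1)\pi_1^{\mathrm N}(\theta_1)/m_1^{\mathrm N}(\mathbf x)$ is a probability density.

Given a measurable space $\mathcal X^{\mathrm I}$ of proper training samples, the intrinsic prior is defined, as in BP's equation (5), by

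$$
\pi_1^{\mathrm I}(\theta_1)=\pi_1^{\mathrm N}(\theta_1)\,E_{\theta_1}^{M_1}\big[B_{01}^{\mathrm N}(\mathbf X)\,\big|\,\mathcal X^{\mathrm I}\big].
\tag{1}
$$

### 1.2. *The propriety lemma.*

The following condition keeps the name it has in BP.

**ASSUMPTION 0.** The set $\mathcal X^{\mathrm I}$ has probability one at every parameter value of both models.

**LEMMA 1.** *Under Assumption 0, the priors $\pi_1^{\mathrm I}$ and $\pi_0^{\mathrm N}$ have the same total mass, finite or infinite. In particular, $\pi_1^{\mathrm I}$ integrates to one if $M_0$ is simple or $\pi_0^{\mathrm N}$ is a probability density.*

PROOF. The conditioning in (1) has no effect, so

$$
\pi_1^{\mathrm I}(\theta_1)=\int_{\mathcal X^{\mathrm I}}\pi_1^{\mathrm N}(\theta_1|\mathbf x)\,m_0^{\mathrm N}(\mathbf x)\,d\mathbf x .
\tag{2}
$$

Both $\pi_1^{\mathrm N}(\cdot|\mathbf x)$ and $f_0(\cdot|\theta_0)$ are probability densities, the latter on $\mathcal X^{\mathrm I}$. Nonnegative measurable functions may be integrated in either order (Fubini–Tonelli), and hence

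$$
\int\pi_1^{\mathrm I}(\theta_1)\,d\theta_1=\int_{\mathcal X^{\mathrm I}}m_0^{\mathrm N}(\mathbf x)\,d\mathbf x=\int\pi_0^{\mathrm N}(\theta_0)\,d\theta_0. \qquad\square
$$

This is the argument of Berger and Pericchi (1996, 2004), written for an arbitrary null prior. The mixture (2) is an expected posterior prior in the sense of Pérez and Berger (2002).

## 2. Sequential training samples.

Intrinsic priors refer to an unlimited supply of data, so the definition is given for an infinite sequence.

**DEFINITION 1.** The *sequential minimal training sample* (SMTS) of a sequence of independent observations is its shortest proper initial segment.

Let $\mathcal X^{\mathrm I}$ be the set of all possible such segments, and give the segments of each length the corresponding product measure. The observations in a segment determine whether it is the shortest proper one. The density of the SMTS on $\mathcal X^{\mathrm I}$ is therefore the product of the densities of its entries, and the total mass of this density is the probability that sampling stops.

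Assumption 0 thus says exactly that sampling stops almost surely. Whenever it does, Lemma 1 applies, whether or not the observations are censored. This is BP's general assertion about the propriety of SMTS intrinsic priors.

## 3. Censoring.

Let $Z_1,Z_2,\ldots$ be independent lifetimes with density $\theta e^{-\theta z}$, $z>0$. Unit $i$ is seen to fail at $Z_i$ if $Z_i\le c_i$, and is otherwise censored at $c_i\in(0,\infty]$. The models are

$$
M_0:\theta=\theta_0\qquad\text{and}\qquad M_1:\theta\ne\theta_0,
$$

with $\pi_1^{\mathrm N}(\theta)=1/\theta$. BP treat the case in which every $c_i$ equals a constant $r$.

A sample with total observed time $t$ has $m_1^{\mathrm N}=\int_0^\infty\theta^{-1}e^{-\theta t}\,d\theta=\infty$ if it contains no failure, and $m_1^{\mathrm N}=1/t$ if it contains exactly one. The SMTS therefore ends at the first failure.

**THEOREM 1.** *If $\sum_i c_i=\infty$, the SMTS satisfies Assumption 0 and has the same intrinsic prior as a single uncensored observation. This prior is*

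$$
\pi_1^{\mathrm I}(\theta)=\frac{\theta_0}{(\theta+\theta_0)^2},
\tag{3}
$$

*a probability density with median $\theta_0$.*

PROOF. An SMTS consists of $j\ge0$ censored units followed by a failure at some $x\in(0,c_{j+1}]$. Its density is

$$
e^{-\theta c_1}\cdots e^{-\theta c_j}\cdot\theta e^{-\theta x}=\theta e^{-\theta t},
\qquad t=c_1+\cdots+c_j+x.
\tag{4}
$$

As $(j,x)$ varies, $t$ runs through consecutive intervals of lengths $c_1,c_2,\ldots$, ending with the first infinite one if there is one. These intervals partition $(0,\infty)$. Thus $(j,x)\mapsto t$ is a bijection with unit Jacobian, and by (4) *the SMTS, labelled by $t$, is one uncensored exponential observation*.

Its density therefore has mass one, which is Assumption 0, and the two intrinsic priors coincide. Since $B_{01}^{\mathrm N}(t)=\theta_0te^{-\theta_0t}$, formula (1) gives

$$
\pi_1^{\mathrm I}(\theta)=\theta_0\int_0^\infty te^{-(\theta+\theta_0)t}\,dt=\frac{\theta_0}{(\theta+\theta_0)^2}.
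$$

The distribution function is $\theta/(\theta+\theta_0)$, which tends to $1$ and equals $1/2$ at $\theta_0$. $\square$

REMARK. BP express the prior as a sum over $j$ of integrals over $x$, and leave its evaluation by geometric series to the reader. With $s=\theta+\theta_0$ and $q=e^{-sr}$, that evaluation reads

$$
\theta_0\sum_{j\ge0}q^j\left[\frac{jr(1-q)}{s}+\frac{1-q}{s^2}-\frac{rq}{s}\right]
=\theta_0\left[\frac{rq}{s(1-q)}+\frac1{s^2}-\frac{rq}{s(1-q)}\right].
$$

The censoring time disappears by cancellation, and agreement with the uncensored prior is noticed afterwards. In the proof above, (4) gives both the agreement and Assumption 0 before the prior is calculated. It also shows what is wrong with ordinary minimal training samples: they retain only the first interval of the partition.

### 3.1. *Unknown censoring and several populations.*

The relabelling (4) involves neither the prior nor the null hypothesis, so it extends directly. Consider $k$ independent groups of exponential lifetimes, whose rates $\lambda_1,\ldots,\lambda_k$ are functions of the parameter in each model. Let the censoring times be positive random variables, possibly infinite, that are jointly independent of the lifetimes. Their joint law may be unknown, but it is the same for all parameter values in both models.

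**COROLLARY 1.** *Suppose that one uncensored observation from each group always forms a proper training sample, and that the censoring times in each group almost surely have infinite sum. Then sampling each group up to its first failure satisfies Assumption 0, and gives the same intrinsic prior as taking one uncensored observation from each group.*

PROOF. Condition on the censoring times and apply (4) in each group. Sampling stops almost surely, and the total observed times $T_1,\ldots,T_k$ are independent exponentials with rates $\lambda_1,\ldots,\lambda_k$. This law does not involve the censoring times, so it also holds unconditionally.

The likelihood is $\prod_g\lambda_ge^{-\lambda_gT_g}$, multiplied by a factor from the censoring law that cancels in $B_{01}^{\mathrm N}$. Hence $B_{01}^{\mathrm N}$ has the same distribution as without censoring, and (1) is unchanged. $\square$

The condition on the sums holds automatically when the censoring times within each group are i.i.d. With $k=1$, the corollary shows that (3) requires no knowledge of their distribution.

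EXAMPLE 1 (Two exponential populations). In their Examples 11 and 12, BP compare $M_0:\lambda_1=\lambda_2=\lambda$ with unrestricted rates, using the priors $1/\lambda$ and $1/(\lambda_1\lambda_2)$. Each group is sampled up to its first failure. Here $m_0^{\mathrm N}=(t_1+t_2)^{-2}$ and $m_1^{\mathrm N}=(t_1t_2)^{-1}$, so Corollary 1 gives

$$
\pi_1^{\mathrm I}(\lambda_1,\lambda_2)=\int_0^\infty\!\!\int_0^\infty\frac{t_1t_2}{(t_1+t_2)^2}\,e^{-\lambda_1t_1-\lambda_2t_2}\,dt_1\,dt_2 .
$$

Because the censoring mechanism for their data is unknown, BP offer this prior only as an approximation. It is exact for every mechanism covered by the corollary.

## 4. Conclusions.

The two statements that support sequential training samples are of different kinds.

- The censoring result comes from an identity between experiments. For exponential lifetimes, an SMTS is one uncensored observation cut into pieces. Recognizing this removes the series calculation, along with the need for equal or known censoring times.
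- The propriety lemma is an interchange of two integrals. Its published proof is not improved on here.

The identity (4) relies on the exponential survival function turning sums into products. Invariance under censoring is not claimed for other families, and BP report that it fails for the Laplace location model.

## APPENDIX

The first result shows that any proof of BP's propriety lemma also proves Fubini's interchange formula. Measurability of partial integrals is taken as given, since the definition of $m_i^{\mathrm N}$ already needs it.

**PROPOSITION 1.** *The simple-null case of Lemma 1 implies, with no interchange of integrals, that the two iterated integrals of any bounded Borel function $g$ on $(0,1)^2$ are equal.*

PROOF. After adding a constant, assume $g\ge1$. Put

$$
a(\theta)=\int_0^1 g(x,\theta)\,dx,\qquad b(x)=\int_0^1 g(x,\theta)\,d\theta,\qquad c=\int_0^1 b(x)\,dx .
$$

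For $0<\theta<1$ let $f(x|\theta)=g(x,\theta)/a(\theta)$ and $\pi_1^{\mathrm N}(\theta)=a(\theta)$. Adjoin the null value $\theta_0=0$, with $f(x|0)=b(x)/c$.

Then $m_1^{\mathrm N}=b$ and $m_0^{\mathrm N}=b/c$. Every $x$ is proper, so Assumption 0 holds with $\mathcal X^{\mathrm I}=(0,1)$. Since $B_{01}^{\mathrm N}$ is the constant $1/c$, formula (1) gives $\pi_1^{\mathrm I}=a/c$. The lemma now states that $\int_0^1a(\theta)\,d\theta=\int_0^1b(x)\,dx$. $\square$

The second result contains BP's Lemma 2. It concerns the problem of Section 3 with $c_i=r$, but with $1/\theta$ replaced by the Jeffreys-rule prior

$$
\pi^{\mathrm J}(\theta)=\theta^{-1}(1-e^{-r\theta})^{1/2}.
$$

Since $0<\pi^{\mathrm J}(\theta)\le(r/\theta)^{1/2}$, every single observation, censored or not, is a proper training sample, and (2) applies. The decomposition and rescaling below are BP's. Working with (2) removes their numerical integrations and supplies an error bound.

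**LEMMA 2.** *Let $G$ be the distribution function on $(0,\infty)$ with density proportional to $y^{-1}(1-e^{-y})^{1/2}e^{-y}$. The median $\mu_r$ of the intrinsic prior derived from $\pi^{\mathrm J}$ satisfies*

$$
|G(r\mu_r)-\tfrac12|\le r\theta_0 .
$$

*Consequently $\mu_r\sim G^{-1}(\tfrac12)/r$ as $r\to0$, and in particular $\mu_r=O(r^{-1})$.*

PROOF. By (2), the intrinsic prior is the average of the posteriors over one observation drawn from $M_0$. With probability $e^{-r\theta_0}$ that observation is censored, and the posterior distribution function of $r\theta$ is then $G$. The intrinsic distribution function of $r\theta$ therefore differs from $G$ by at most $1-e^{-r\theta_0}\le r\theta_0$ at every point.

Evaluating at $r\mu_r$ gives the bound. The limit follows because $G$ is continuous and strictly increasing. $\square$

## REFERENCES

BARLOW, R. E. and PROSCHAN, F. (1969). A note on tests for monotone failure rate based on incomplete data. *Ann. Math. Statist.* **40** 595–600.

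BERGER, J. O. and PERICCHI, L. R. (1996). The intrinsic Bayes factor for model selection and prediction. *J. Amer. Statist. Assoc.* **91** 109–122.

BERGER, J. O. and PERICCHI, L. R. (2004). Training samples in objective Bayesian model selection. *Ann. Statist.* **32** 841–869. arXiv:math/0406460.

CABRAS, S., CASTELLANOS, M. E. and PERRA, S. (2014). Comparison of objective Bayes factors for variable selection in parametric regression models for survival analysis. *Stat. Med.* **33** 4637–4654.

CABRAS, S., CASTELLANOS, M. E. and PERRA, S. (2015). A new minimal training sample scheme for intrinsic Bayes factors in censored data. *Comput. Statist. Data Anal.* **81** 52–63.

CASTELLANOS, M. E., GARCÍA-DONATO, G. and CABRAS, S. (2021). A model selection approach for variable selection with censored data. *Bayesian Anal.* **16** 271–300.

EPSTEIN, B. and SOBEL, M. (1953). Life testing. *J. Amer. Statist. Assoc.* **48** 486–502.

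PÉREZ, J. M. and BERGER, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* **89** 491–511.

PERICCHI, FITENI and PRESA (1993). As cited in Berger and Pericchi (2004), Example 10.
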